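# How Much Less Is Enough: Order-Optimal Firing and Wiring Costs of Self-Sustained Activity in Stochastic Two-State Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Simulations suggest that modular wiring lets a neural network keep itself active with shorter wires and fewer spikes. Here we determine how far this saving can go in the stochastic two-state model of branching activity (the contact process), over all directed weighted networks. Each of $N$ neurons has outgoing excitatory weight at most $W$, and is active with probability at most $\rho$ after a settling time subexponential in $N$. We take $W$ large and fixed, $\rho$ small and $N$ large. The log-lifetime of a well-mixed network is about $N\rho^2/2$. We prove that the largest log-lifetime of any excitatory network is $N\rho\ln W/\ln(1/\rho)$, up to absolute constants. A directed modular network attains it with total wire length at most $8N$, which is also optimal in order. With unrestricted inhibitory weights the optimum has order $N\rho$, so inhibition is worth exactly a logarithm. We also prove that low firing forces a slowly decaying response in every excitatory network. For conductance-based integrate-and-fire neurons we obtain only a lower bound on the firing cost, assuming unreliable synapses.

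**Key words:** cost-efficiency, modular network, self-sustained activity, neural avalanche, contact process

# Introduction

A neural circuit pays for its wires and for its spikes. If it must stay active without input, it also runs a risk: the fewer spikes it fires, the more easily a fluctuation silences it for good.

Liang, Wang and Zhou [1] found that the two costs can fall together. They rewired a random network of excitatory and inhibitory integrate-and-fire neurons into spatial modules. Wire length and firing rate dropped, the response to weak stimuli grew, and the activity still sustained itself over the simulated second. Their study follows one family of networks, and it contrasts their mechanism with critical branching. It leaves open how low the costs can go, and how much of the saving requires inhibition.

In a noisy finite network, self-sustainability is measured by a lifetime. Simulated lifetimes grow rapidly with network size [2], low rates tend to need large networks [3], and inhibition can prolong activity [4]. For branching dynamics with all-to-all coupling, the log-lifetime at activity $\rho$ is asymptotically $N[-\ln(1-\rho)-\rho]\approx N\rho^2/2$ [5]. This calculation has been extended to heterogeneous and directed populations, using multi-group or annealed descriptions [6–8]. Bounds that hold on arbitrary graphs depend on the numbers of vertices and links, but not on the activity [9]. Modules are known to act as long-lived reservoirs [10], and communities can produce exponentially long survival [11]. We know of no earlier result that optimizes the lifetime over all networks when every neuron must fire sparsely.

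Here we solve this problem up to constant factors for two-state neurons. Topology alone improves the quadratic law to an almost linear one, at minimal wiring cost. No excitatory network can remove the remaining logarithm, whereas inhibition can.

# Results

**Model and costs**

We use the contact process and its excitatory-inhibitory extension [12,13]. Let $\xi_t$ be the set of active neurons. An active neuron becomes quiescent at rate 1. A quiescent neuron $j$ fires, and becomes active, at rate

$$\Big[\sum_{i\in\xi_t}w_{ij}\Big]_+ . \tag{1}$$

The outgoing weights of each neuron have one sign. The network has *strength at most $W$* if $\sum_j[w_{ij}]_+\le W$ for all $i$. It is *excitatory* if all $w_{ij}\ge0$. Neurons occupy distinct sites of a $\lceil\sqrt N\rceil\times\lceil\sqrt N\rceil$ unit grid. As in [1], the *wiring cost* is the total Euclidean length of the links.

Activity is launched at time 0 by activating all excitatory neurons, and there is no later input. Let $T$ be the time at which the network falls silent and $T_{1/2}$ its median. Write $\rho_i(t)=\mathbb P(i\in\xi_t)$. The network is *$\rho$-sparse from time $t_0$* if

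$$\rho_i(t)\le\rho\qquad\text{for all } i \text{ and all } t\ge t_0 .$$

Each neuron then fires on average at most $\rho(s+1)$ spikes in any later interval of length $s$, so $\rho$ bounds its firing rate. We constrain every neuron because a constraint on the population mean could be met by a small, permanently active clique.

**A limit for all excitatory networks**

An *avalanche* is the activity started by one neuron in a silent network. Its *size* is the time integral of the number of active neurons. Let $p(S)$ be the probability that an avalanche from a uniformly chosen neuron is alive at time $1/\rho$, with size less than $S$ up to that time.

**Theorem 1.** *Let $0<\rho\le1/4$. Every excitatory network that is $\rho$-sparse from time $t_0$ satisfies, for all $S>0$,*

$$\ln\frac{\mathbb E T}{t_0+1/\rho}\le \frac{3N}{S}+\frac43N\rho\,p(S). \tag{2}$$

*If its strength is at most $W$, where $W\ge1$, then*

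$$\ln\frac{\mathbb E T}{t_0+1/\rho}\le 20\,N\rho\,\frac{\ln(1+W)}{\ln(1/\rho)}. \tag{3}$$

No assumption is made on degrees, symmetry or geometry. By Eq. (2), economical networks must have long, thin avalanches. Suppose its left side is at least $N\rho^\beta$ with $1<\beta<2$. Then, with probability at least $\frac38\rho^{\beta-1}$, an avalanche reaches duration $1/\rho$ with size below $6(1/\rho)^\beta$. In mean-field critical branching, size grows as the square of duration. Eq. (3) follows because an avalanche is unlikely to last for a time $1/\rho$ unless it usually holds logarithmically many neurons.

For comparison, suppose that the network with all links reversed is also $\rho$-sparse from time $t_0$. An elementary duality argument then gives

$$\ln\frac{\mathbb E T}{2t_0}\le\frac{N\rho^2}{1-\rho}. \tag{4}$$

This covers all reciprocal excitatory networks. It also covers the random modular ensemble in Eq. (9) of [1], taken with independent links of equal excitatory weight, whenever that ensemble is $\rho$-sparse with high probability. The reason is that reversal preserves its distribution. Under these dynamics, that kind of modularity cannot beat the quadratic law.

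**A modular network that attains the limit**

Directed modularity can.

**Theorem 2.** *There are absolute constants $W_0,c,C>0$ with the following property. Let $W\ge W_0$, let $\rho$ be sufficiently small depending on $W$, and let $N\ge\rho^{-10}$. Then some excitatory network of strength at most $W$ and wiring cost at most $8N$ is $\rho$-sparse from a time $t_0\le\rho^{-C}$ and satisfies*

$$\mathbb P(T\le e^{\Gamma})\le e^{-\Gamma},\qquad \Gamma=c\,N\rho\,\frac{\ln W}{\ln(1/\rho)}. \tag{5}$$

The wiring is optimal in order as well. A network with wiring cost $\delta N$ has at most $2\delta N$ linked neurons. Applying Eq. (3) to these shows that it cannot match Theorem 2 when $\delta$ is a small enough constant.

The network is a chain of blocks, and signals follow the route

> storage modules → collector line → hub → distributor lines of the adjacent blocks → their storage modules.

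A storage module has of order $\ln(1/\rho)/\ln W$ neurons. Like the modules in [1], it alternates between bursts and silence, and it relies on the others for re-ignition. The hub is a small, dense, slightly supercritical module. Its activity stays of order $\rho$ whether one storage module is active or all of them are. Thus the re-ignition rate does not fall when a fluctuation depletes the block. To silence the network, the active storage modules must be removed essentially one by one, and their number is of order $\Gamma$.

**Low firing forces a slow response**

Following [1], let a stimulus at time $t$ activate each neuron independently with probability $x$. Let $\chi_i(s)$ be the derivative at $x=0$ of the probability that neuron $i$ is active at time $t+s$.

**Theorem 3.** *Let $0<\rho<1$ and $\kappa=\rho/(1-\rho)$. In every excitatory network that is $\rho$-sparse from time $t_0$,*

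$$\chi_i(s)\ge\frac{\rho_i(t+s)}{\kappa}\,e^{-\kappa s}\qquad\text{for all } i,\ t\ge t_0,\ s\ge0. \tag{6}$$

A neuron whose activity stays comparable to a small $\rho$ therefore has an integrated response of order at least $1/\rho$, whatever the topology. The mean-field equation $\dot y=-y+y(1-y)/(1-\rho)$, linearized at $y=\rho$, gives equality in Eq. (6). The sensitivity of near-critical networks is well known [14]. Here it follows from sparseness alone.

**What inhibition adds**

**Theorem 4.** *(a) Every network of strength at most $W$ that is $\rho$-sparse from time $t_0$, with or without inhibition, satisfies*

$$T_{1/2}\le t_0+16N\rho\,(1+W)^{4N\rho}.$$

*(b) There are absolute constants $W_1,c,C>0$ such that, for $0<\rho<1$ and $N\ge C/\rho$, some excitatory-inhibitory network of strength at most $W_1$ is $\rho$-sparse from time $\ln(2/\rho)$ and has $T_{1/2}\ge e^{cN\rho}$.*

The network in (b) uses strong local inhibition, and its wiring is not optimized.

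The argument for (a) also applies to the conductance-based neurons of [1], with their parameter values, once the synapses are unreliable. Put $\tau=5$ ms.

**Proposition 5.** *Let each such neuron have at most $d$ outgoing synapses, and let each transmission fail independently with probability $q>0$. Start from zero conductances, force some neurons to spike at time 0, and give no further input. Suppose the expected number of spikes in $[0,t]$ is at most $Nrt$ for all $t\ge t_0$. Then the median time of the last spike is at most*

$$t_0+20\,\tau G_0\,q^{-5dG_0},\qquad G_0=1+2dNr\tau .$$

For fixed $d$ and $q$, the log-lifetime is again at most linear in $Nr$, apart from the settling time.

# Conclusion and Discussion

The results give the firing cost of a prescribed reliability. Fix a large $W$, and require a lifetime $e^{\gamma N}$ as $N\to\infty$, with a subexponential settling time. For small $\gamma$, the activity needed is as follows.

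| Networks | Activity $\rho$ needed |
|---|---|
| All-to-all excitatory [5] | $(1+o(1))\sqrt{2\gamma}$ |
| Any reciprocal excitatory | at least $(1-o(1))\sqrt\gamma$ |
| Best excitatory, attained with wiring at most $8N$ | of order $\gamma\ln(1/\gamma)/\ln W$ |
| Best excitatory-inhibitory | of order $\gamma$, with constants depending on $W$ |

Among excitatory networks there is thus no trade-off between wiring and firing beyond constant factors, since one network is order-optimal in both. This is an extremal form of the "less is more" principle of [1]. It needs neither excitation-inhibition balance nor a Hopf bifurcation.

Three limitations remain. First, the matching bounds concern two-state neurons, and we do not determine the optimum for the deterministic model of [1]. Second, the construction is asymptotic and uses tuned weights, with sizes and burst durations far outside the biological range. Third, Eq. (2) concerns avalanches from a single seed in excitatory networks. The size-duration exponents of about 1.3–1.4 in [1] are below 2, but they come from binned activity with inhibition, so the agreement is only suggestive.

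# Method

**Graphical representation and standard facts**

For an excitatory network, place Poisson recovery marks at rate 1 on each neuron, and Poisson arrows from $i$ to $j$ at rate $w_{ij}$ [15]. Activity travels forward in time along paths that follow arrows and avoid recovery marks. Discarding arrows or active neurons can only reduce later activity, and increasing events are positively correlated. Following paths backward gives the *dual* process $\eta$, which is the process on the reversed network.

Comparison with a restart from the fully active state gives $\mathbb P(T>kt)\le\mathbb P(T>t)^k$. Hence, as in [9, Lemma 2.3],

$$\mathbb E T\le t/\mathbb P(T\le t). \tag{7}$$

We use two further published results.

**(A)** Start the contact process, with arbitrary nonnegative weights, from a deterministic state. Conditionally on a given set being quiescent at time $t$, the states of the other neurons at time $t$ are positively associated [16, Theorem 3.3].

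**(B)** There are absolute constants $\lambda_0,\theta>0$ such that, on the one-way line $1\to2\to\cdots$ with weights $\lambda\ge\lambda_0$, activity started from one neuron survives forever with probability at least $\theta$ [12,17]. It then almost surely reaches every later neuron.

**Lemma 1.** *In any network of strength at most $W$, from any initial state, the expected total time with $1\le|\xi_t|\le\ell$ is at most $\ell(1+W)^\ell$.*

*Proof.* Each jump is a recovery with probability at least $1/(1+W)$, and each holding time has mean at most 1. Start a trial whenever $1\le|\xi_t|\le\ell$ and no trial is running. End it at the next spike or at extinction. A trial has at most $\ell$ jumps, and it ends in extinction with probability at least $(1+W)^{-\ell}$. ∎

**Analysis of the silence probabilities**

Consider an excitatory network that is $\rho$-sparse from time $t_0$. For $t\ge t_0$ and a set $A$ of neurons, define

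$$u_t(A)=\mathbb P(\xi_t\cap A=\emptyset),\qquad F_t(A)=-\ln u_t(A).$$

Put $f=-\ln(1-\rho)$, so that $f\le e^f-1=\kappa$.

Conditioning on $A\cap B$ being quiescent and applying (A) gives $u_t(A)u_t(B)\le u_t(A\cup B)u_t(A\cap B)$. Thus $F_t$ is increasing and submodular, with $F_t(\emptyset)=0$ and $F_t(\{i\})\le f$. In particular, adding one neuron to any set raises $F_t$ by at most $f$.

Add the elements of $A$ in a fixed order, and let $x_j\ge0$ be the increment of $F_t$ when $j$ is added. Submodularity gives

$$\sum_{j\in A}x_j=F_t(A),\qquad x_j\ge F_t(A)-F_t(A\setminus j),\qquad \sum_{j\in A\cap B}x_j\le F_t(B)\ \text{ for all } B. \tag{8}$$

This is the usual device for proving Shearer's covering inequality [18].

The key observation is that $F$ is almost conserved along the dual for a time $1/\rho$.

**Lemma 2.** *Let $t\ge t_0$, start the dual from $\{i\}$, and put $X_v=F_{t+s-v}(\eta_v)$ for $0\le v\le s$. Then*

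$$\mathbb E X_s\le e^{\kappa s}X_0,\qquad \mathbb E\big[X_se^{-X_s}\big]\ge e^{-\kappa s}X_0e^{-X_0}.$$

*Proof.* Let the dual be in state $A$, and let $X$ be the current value. The dual removes each $j\in A$ at rate 1, which lowers $F$ by some $d_j$. It adds each $j\notin A$ at some rate $\nu_j$, which raises $F$ by some $b_j$. All these increments lie in $[0,f]$, and $\sum d_j\le X$ by Eq. (8). Put

$$\Sigma_-=\sum_{j\in A}(e^{d_j}-1),\qquad \Sigma_+=\sum_{j\notin A}\nu_j(1-e^{-b_j}).$$

By duality, $u_t(A)$ is the probability that the dual from $A$ has died by time $t$. It is therefore nondecreasing in $t$, and its backward equation reads $-\partial_tF=\Sigma_--\Sigma_+$. Together with the convexity of the exponential, this gives

$$\Sigma_+\le\Sigma_-\le\frac{\kappa}{f}\sum_j d_j .$$

For $0\le y\le f$ we have $y\le(f/\rho)(1-e^{-y})$ and $y\ge(f/\kappa)(e^y-1)$.

The drift of $X_v$ is

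$$\Sigma_--\Sigma_+-\sum d_j+\sum\nu_jb_j\ \le\ \frac f\rho\,\Sigma_--\sum d_j\ \le\ \Big(\frac\kappa\rho-1\Big)\sum d_j\ \le\ \kappa X .$$

The drift of $X_ve^{-X_v}$ is $e^{-X}$ times

$$\Sigma_--\Sigma_+-\sum d_je^{d_j}+\sum\nu_jb_je^{-b_j}\ \ge\ \Big(\frac f\kappa-\frac f\rho\Big)\Sigma_-=-f\,\Sigma_-\ \ge\ -\kappa X .$$

Integrating the resulting differential inequalities for the expectations proves both claims. ∎

**Proofs of Theorems 1 and 3**

Write $F=F_{t_0}$. Let $\zeta^j_s$ be the set reached at time $t_0+s$ by paths from neuron $j$ at time $t_0$. The set $B=\{j:\zeta^j_{1/\rho}\ne\emptyset\}$ is independent of $\xi_{t_0}$. By Jensen's inequality,

$$\mathbb P(T\le t_0+1/\rho)=\mathbb E\,e^{-F(B)}\ge e^{-\mathbb E F(B)}. \tag{9}$$

Let $B_1$ consist of those $j\in B$ with $\int_0^{1/\rho}|\zeta^j_s|\,ds\ge S$. Then $F(B)\le F(B_1)+f|B\setminus B_1|$, and $\mathbb E|B\setminus B_1|=Np(S)$.

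To bound $F(B_1)$, we cover $B_1$ by the dual clusters $C_{i,s}=\{j:i\in\zeta^j_s\}$. Take the increments $x_j$ of Eq. (8) for $A=B_1$. In every realization,

$$\sum_i\int_0^{1/\rho}F(C_{i,s})\,ds\ \ge\ \sum_{j\in B_1}x_j\int_0^{1/\rho}|\zeta^j_s|\,ds\ \ge\ S\,F(B_1).$$

The set $C_{i,s}$ has the law of $\eta_s$ started from $\{i\}$, so Lemma 2 gives $\mathbb E F(C_{i,s})\le fe^{\kappa s}$. Since $f\le\kappa\le4\rho/3$,

$$\mathbb E F(B_1)\le (e^{4/3}-1)N/S\le 3N/S .$$

Eqs. (7) and (9) now give Eq. (2).

For Eq. (3), choose

$$\ell=\frac{\ln(1/\rho)}{2\ln(1+W)},\qquad S=\frac{\ell}{2\rho}.$$

An avalanche counted by $p(S)$ has between 1 and $\ell$ active neurons for a time of at least $1/(2\rho)$. Lemma 1 and Markov's inequality give

$$p(S)\le2\rho\,\ell(1+W)^\ell=2\ell(1+W)^{-\ell}\le 3/\ell,$$

because $\ell^22^{-\ell}\le3/2$. The right side of Eq. (2) is then at most $10N\rho/\ell$, which is Eq. (3). ∎

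For Eq. (4), use Eq. (9) with $t_0$ in place of $1/\rho$. Then $B$ has the law of the active set of the reversed network at time $t_0$. Hence $\mathbb E F(B)\le fN\rho\le\kappa N\rho$.

For Theorem 3, duality shows that $i$ is quiescent at time $t+s$ with probability $\mathbb E[(1-x)^{|\eta_s|}u_t(\eta_s)]$. Therefore

$$\chi_i(s)=\mathbb E\big[|\eta_s|e^{-X_s}\big]\ge\frac1f\,\mathbb E\big[X_se^{-X_s}\big]\ge\frac{e^{-\kappa s}}{f}X_0e^{-X_0}\ge\frac{e^{-\kappa s}}{\kappa}\big(1-e^{-X_0}\big).$$

Finally, $1-e^{-X_0}=\rho_i(t+s)$. ∎

**Propagation along a chain**

Both constructions use a version of the contour argument for oriented percolation [19].

**Lemma 3.** *Consider $K\ge2$ units in a row, all initially "lit", evolving in epochs. Each unit has a failure event in each epoch, determined by the end of that epoch. A unit that is lit at the start of an epoch and does not fail leaves its neighbours lit at the end. Conditionally on the past, let each failure have probability at most $\varepsilon\le3^{-16}$, and let failures at mutual distances of at least 4 be independent. Then the probability that no unit is lit after $H$ epochs is at most $2H\varepsilon^{K/32}$.*

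*Proof.* Use the sites $(x,h)$ with $1\le x\le K$, $0\le h\le H$ and $x+h$ even, with edges $(x,h)\to(x\pm1,h+1)$. Any $z$ given sites all fail with probability at most $\varepsilon^{z/2}$. To see this, keep the larger residue class of $x$ modulo 4 in each row, and condition row by row.

Let $U$ be the set of sites reachable from row 0 along edges whose tails do not fail. All sites of $U$ are lit. If $U$ misses row $H$, its boundary contains a self-avoiding planar dual path from column 1 to column $K$, with $U$ on its right-hand side. This path has $l\ge K-1$ diagonal steps, and at least half of them go rightward.

Each rightward step crosses an edge with tail in $U$ and head outside $U$, so that tail fails. A site is the tail of at most two edges, so the path specifies at least $l/4$ failures. There are at most $H3^l$ such paths. Since $3\varepsilon^{1/8}\le\varepsilon^{1/16}\le1/3$, the total probability is at most

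$$H\sum_{l\ge K-1}(3\varepsilon^{1/8})^l\le2H\varepsilon^{K/32}. \qquad ∎$$

**Network setting for Theorem 2**

Fix a large $W$. All terms $o(1)$ refer to $\rho\to0$, and $c_1,c_2$ are absolute positive constants. Put

$$\lambda=\frac W3,\quad \alpha=\frac\rho9,\quad n=\lceil\alpha^{-3}\rceil,\quad M=n^3,\quad m=\Big\lceil\frac{10^4\ln(1/\alpha)}{\ln\lambda}\Big\rceil,\quad R=Mm .$$

*Storage modules.* A module is a path of $m$ neurons, with weight $\lambda$ in both directions between neighbours. Call it active if any of its neurons is. Let $L$ be its median lifetime in isolation, from the fully active state. By Eq. (7), its mean lifetime from any state is at most $2L$.

Apply Lemma 3 with single neurons as units and epochs of length $\lambda^{-1/2}$. A neuron fails if it or a neighbour has a recovery mark, or if it has no arrow to one of its neighbours. For large $\lambda$ this has probability at most $3\lambda^{-1/2}+2e^{-\sqrt\lambda}\le\lambda^{-1/3}$. Since $m\to\infty$, we obtain $L\ge\lambda^{m/100}\ge\alpha^{-100}$. Lemma 1 gives $L\le2m(1+W)^m$. Hence

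$$R^8\le L\le\rho^{-O(1)}, \tag{10}$$

with an absolute exponent.

From a single active neuron, a module survives for time $L$ with probability at least $\theta^2/2$. Indeed, consider three increasing events: paths from that neuron reach the left end, they reach the right end, and some path in the module spans $[0,L]$. By (B) and the definition of $L$, their probabilities are at least $\theta$, $\theta$ and $1/2$. Suppose all three occur. Either one of the first two paths lasts beyond $L$, or the spanning path meets one of them. In both cases the activity survives.

*Lines.* A line is a one-way path of $R$ neurons with weights $\lambda$. Let $D$ be its extinction time without input. Waiting for a recovery mark at each neuron in turn shows that, from any state,

$$\mathbb E D\le R,\qquad \mathbb E D^2\le2R^2. \tag{11}$$

*Blocks.* A block has three rows of $R$ neurons: a collector line, a row of $M$ modules, and a distributor line. It also has a hub of $n$ neurons, coupled all-to-all with weight $(1+\alpha)/n$. Put $K=\lfloor N/(3R+n)\rfloor$ blocks in a row, and leave the remaining neurons isolated. Since $N\ge\rho^{-10}$, we have $K\ge N/(8R)\ge2$. Add the following links.

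1. Each module neuron projects to the collector neuron in its column, with weight $\alpha/R^2$.
2. The last collector neuron projects to each hub neuron, with weight $1/n$.
3. One fixed hub neuron, the *output*, projects to the first distributor neuron of each adjacent block, with weight $a=R^4/L\le R^{-4}$.
4. The first neuron of module $j$ receives a link from the distributor neuron in its column, with weight $R^{-4}/g_j$.

Here $g_j$ is the mean total active time of that distributor neuron when the isolated line starts from its first neuron alone. By (B), $g_j\ge\theta$. One activation of the distributor thus sends each module exactly $R^{-4}$ arrows on average. The network has strength at most $W$.

*Wiring cost.* Place the neurons at consecutive integers, column by column, with each hub after its block's columns. Within a block, the rows and links 1 and 4 cost at most $14R$. The hub and links 2 cost at most $2n^3\le R$. Links 3 cost at most $7R$. The total is at most $22RK\le8N$. Folding the integers back and forth along the rows of the grid increases no distance.

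**Firing cost of the network**

Keeping the last collector neuron permanently active can only increase the activity of a hub. In that symmetric system, Jensen's inequality shows that the activity $z$ of each hub neuron obeys

$$\dot z\le\alpha z-z^2+1/n .$$

The right side is at most $-z^2/4$ when $z\ge2\alpha$. So $z\le2\alpha$ from time $t_1=2/\alpha$ onward.

Arrows enter any line at total rate at most $\alpha/R$. By Eq. (11) and a union bound, the line is active at time $t$ with probability at most $R/t+\alpha$.

Now trace backward a path that ends in module $j$ at time $t>t_1$. There are two cases.

- The path stays in that module and its distributor back to time $t_1$. By Markov's inequality, such a path exists with probability at most $(R+2L)/(t-t_1)$.
- The path enters the distributor from an active output after time $t_1$. Such entries occur at mean rate at most $4\alpha a$. Each sends on average $R^{-4}$ arrows to the module, and each arrow sustains it for a mean time of at most $2L$. This case has probability at most $4\alpha a\cdot R^{-4}\cdot2L=8\alpha$.

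Thus every neuron has activity at most $9\alpha=\rho$ from time $t_0=t_1+3L/\alpha$. By Eq. (10), $t_0\le\rho^{-C}$.

**Lifetime of the network**

Use epochs of length $L$. Call a block *lit* if at least $\theta^2\alpha M/4000$ of its modules are active. We show that a lit block lights a given neighbour with probability at least $1-e^{-c_1\alpha M}$, using only marks and arrows within the two blocks.

Except with probability exponentially small in $\alpha M$, some module of the lit block stays active throughout the epoch by its internal dynamics. Condition on the internal dynamics of this block's modules, and suppose that this happens. Divide the epoch into $\lfloor L/R^4\rfloor\ge1/(2a)$ slots of length $R^4$. At the start of each slot, discard all activity in the lines and the hub. Different slots then use independent randomness.

*Step 1: the hub ignites in the first third of a slot.* Put $k=\lfloor\alpha n/4\rfloor$. When $1\le y\le k$ hub neurons are active, $y$ decreases at rate $y$ and increases at rate at least $(1+\alpha/2)y$. By the gambler's ruin estimate, the hub goes from 1 to $k$ with probability at least $\alpha/3$. Its drift is at least $\alpha/2$, so it hits $\{0,k\}$ in mean time at most $n/2$. It therefore reaches $k$ within time $R$ with probability at least $\alpha/6$.

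The surviving module activates the collector within unit time with probability at least $\alpha/(2R^2)$. By (B), the collector then sends an arrow to the hub with probability at least $\theta/2$. By Eq. (11), it does so within time $4R/\theta$ with probability at least $\theta/4$.

An attempt of length $6R/\theta$ thus succeeds with probability at least $\theta\alpha^2/(48R^2)$. The first third of the slot holds $\lfloor\theta R^3/18\rfloor$ independent attempts, each started afresh. Since $\alpha^2R\to\infty$, one of them succeeds with probability $1-o(1)$.

*Step 2: the output fires an arrow in the middle third.* Follow the isolated hub from the first success. In the rest of the slot it steps down from $k$ at most $kR^4$ times on average. Each such step leads to level $\lfloor k/2\rfloor$ before a return to $k$ with probability at most $(1+\alpha/2)^{1-k/2}$. Since $\alpha k$ is of order $1/\alpha$, the hub stays above $k/2$ with probability $1-o(1)$.

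The procedure is symmetric in the hub neurons. So at each time in the middle third, the output is active with probability at least $\alpha/10$. Since $aR^4\le1$, it activates the neighbour's distributor during this third with probability at least

$$\frac a2\cdot\frac{\alpha}{10}\cdot\frac{R^4}{3}=\frac{\alpha aR^4}{60}.$$

*Step 3: a new module is hit.* Follow the distributor from the first such activation. Let $J$ be the set of the neighbour's modules not hit in earlier slots, and suppose $|J|\ge M/2$. Given the distributor's trajectory, the number of arrows into $J$ is Poisson with some mean $Y$. By the choice of weights,

$$\mathbb EY=|J|R^{-4},\qquad Y\le|J|R^{-4}D/\theta .$$

By Eq. (11), an arrow reaches $J$ before the slot ends with probability at least

$$\mathbb EY-\tfrac12\mathbb EY^2-\mathbb E[Y;\,D>R^4/3]=(1-o(1))\,|J|R^{-4}\ge MR^{-4}/4 .$$

*Conclusion.* Until half of the modules have been hit, each slot hits a new one with conditional probability at least $\alpha aM/240$. These lower bounds sum to at least $\alpha M/480$ over the slots. By Chernoff's bound, at least $\alpha M/960$ modules are hit, except with probability exponentially small in $\alpha M$.

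The internal dynamics of these modules has not yet been used. Each therefore survives to the end of the epoch independently, with probability at least $\theta^2/2$. A second Chernoff bound shows that the neighbour is lit, as claimed.

Say that a block fails if it is lit and this procedure leaves one of its neighbours unlit. Given the past, failure depends only on three consecutive blocks. Lemma 3 applies with $\varepsilon=2e^{-c_1\alpha M}$. Since $MK\ge N/(8m)$,

$$\mathbb P(T\le HL)\le2He^{-c_2\alpha N/m}\le 2He^{-4\Gamma}$$

for a suitable absolute $c$ in Eq. (5). Taking $H=\lceil e^\Gamma\rceil$ proves Theorem 2. ∎

**Networks with inhibition**

*Proof of Theorem 4(a).* Put $\ell=4N\rho$ and $H=4\ell(1+W)^\ell$. Within $[t_0,t_0+H]$, the expected time with $|\xi_t|>\ell$ is at most $H/4$, by Markov's inequality. The expected time with $1\le|\xi_t|\le\ell$ is at most $H/4$, by Lemma 1. Hence $H\,\mathbb P(T>t_0+H)\le H/2$. ∎

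*Proof of Theorem 4(b).* Let $\lambda$ now be a large absolute constant, and put $n=\lceil2\lambda/\rho\rceil$. Arrange $K=\lfloor N/(2n)\rfloor$ groups in a row, each with $n$ excitatory (E) and $n$ inhibitory (I) neurons. Leave the other neurons isolated.

Each E neuron projects to the adjacent groups, with weight $\lambda/n$ onto each E neuron and $1/n$ onto each I neuron. Each I neuron projects with weight $-2\lambda$ onto the rest of its own group. The strength is at most $2(\lambda+1)$. An active I neuron blocks all firing in its group, so each group has at most one.

Let $Y_E$ and $Y_I$ count the active neurons of a group. Its total E firing rate is at most $\lambda$ times its total I firing rate. Thus

$$\frac{d}{dt}\mathbb E[Y_E-\lambda Y_I]\le-\mathbb E[Y_E-\lambda Y_I],$$

and so $\mathbb EY_E\le\lambda+ne^{-t}$. By symmetry, the network is $\rho$-sparse from time $\ln(2/\rho)$.

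To apply Lemma 3, realize the dynamics as follows. Each active E neuron sends signals to each adjacent group at rate $\lambda+1$. An unblocked group passes each signal to the next neuron on a random list, while a blocked group ignores it. The list is renewed in each epoch. Its entries are independent, and each E neuron is $\lambda$ times as likely as each I neuron.

Use epochs of length $s$, and call a group lit if at least $k$ of its E neurons are active. A lit group lights a neighbour whenever the following five events occur.

1. One of its active E neurons has no recovery mark in the epoch.
2. The first such neuron sends at least $k'$ signals to the neighbour in the last unit of time.
3. The neighbour's initially active I neuron, if there is one, recovers by time $s-1$.
4. The first $k'$ entries of the neighbour's list are distinct E neurons.
5. At least $k$ of these have no recovery mark in the epoch.

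Choose the constants $s,k,k',\lambda$ large, in that order. The probability that any of these events fails, for either neighbour, is then at most $3^{-64}$. The events involve only three consecutive groups. Lemma 3 gives $T_{1/2}\ge e^{cN\rho}$. ∎

*Proof of Proposition 5.* In [1], the resting potential is $-60$ mV, the threshold is $-50$ mV, and the reversal potentials are $0$ and $-80$ mV. A neuron can therefore reach threshold only if its excitatory conductance $g$ is at least $1/5$. This conductance jumps by $1/2$ per transmission and decays with time constant $\tau$. The refractory period is also $\tau$. Without further input, a neuron with $g\ge1/5$ thus fires at most $1+\ln(5g)\le5g$ more spikes, all within time $5g\tau$.

Let $G(t)$ be the sum of all excitatory conductances, and let $T$ be the time of the last spike. Whenever $G\le G_0$, the next $\lfloor5dG_0\rfloor$ transmissions all fail with probability at least $q^{5dG_0}$. Spiking then ends within time $5\tau G_0$. The expected time before $T$ with $G\le G_0$ is therefore at most $5\tau G_0q^{-5dG_0}$.

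Let $H$ be the bound stated in the proposition. The expected time just estimated is at most $H/4$. Moreover,

$$\mathbb E\int_0^HG\,dt\le\tfrac12\,\tau d\,NrH,$$

so the expected time in $[0,H]$ with $G>G_0$ is also at most $H/4$. Hence $\mathbb P(T>H)\le1/2$. ∎
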